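\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,cite}
\floatname{algorithm}{ALGO}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SC}{{\it SideClimb}}

\begin{document}
\title{SideClimb: The Pilot Complexity of Beamforming in Multipath Holographic Metasurface Transceivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A far-field Holographic Metasurface Transceiver (HMT) is steered by two phase-shifting parameters, which must be learned from noisy received signal strength. We determine, up to constant factors, how many pilots this takes for an aperture of $K\times K$ wavelengths and any fixed number $L$ of paths, when the signal-to-noise ratio of the best beam is $\rho\asymp K^{2\gamma}$ with $0<\gamma\le2$. The paths may have arbitrary gains and directions, with no separation. For $L\ge4$ and $k=\lfloor\sqrt L\rfloor$, the minimax number of pilots is $K^2\rho^{-1/(2k)}$, divided by $\log K$ exactly when $L<k(k+1)$. At $\rho\asymp K^4$, one path needs $\log\log K$ pilots, two need $K^{1/2}$, three need $K^{2/3}$ and four need $K/\log K$. The main tool is a sharp bound on how far $L$ plane waves can cancel each other's sidelobes. Our algorithm, \SC, follows the surviving sidelobes to the global optimum of the multimodal gain. The lower bounds hold for all adaptive policies, even those that observe the phase of the received signal.
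\end{abstract}

\section{Introduction}
Millimeter wave and TeraHertz links rely on large apertures to overcome path loss, and HMTs provide such apertures at low cost. The price is a narrow beam. A surface of $K\times K$ wavelengths resolves about $K^2$ directions, and sweeping all of them can consume the whole coherence block.

In the far field, a linear phase profile with two parameters steers the beam, and the gain of a line-of-sight (LOS) path is a product of two sinc functions of these parameters. The sidelobes of this product reveal the user's direction even when the beam points elsewhere. The schemes in \cite{gher,twostage,holobeam} use this fact with the aim of making the training overhead insensitive to the size of the surface. Two questions remain. First, how many pilots are really needed in noise? Second, what happens when non-line-of-sight paths make the gain multimodal? The second question is posed by Ghosh, Hanawal and Zlatanov \cite{holobeam}, whose {\it HoloBeam} algorithm depends on unimodality.

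We answer both. Multipath creates two obstacles. Nearby paths can cancel each other's sidelobes, so that the best beam is visible only from a small set of directions. In addition, the sidelobes of a weaker path can mask that set. We show that the first obstacle determines the pilot complexity, and that the second costs only a constant factor.

Our results are the following.
\begin{itemize}
\item We prove a lower bound on the area covered by the sidelobes of any $L$-path channel. It is attained by a rectangular cluster of paths with binomial gains (Proposition~\ref{prop:chain}).
\item We propose \SC, which finds a near-optimal beam in the continuous parameter space from received signal strength (RSS) alone, without knowing the signal-to-noise ratio (SNR). We prove a matching lower bound (Theorem~\ref{thm:main}).
\item For the LOS model of \cite{holobeam} at fixed pilot power, distance and noise power, we prove that $\Theta(\log\log K)$ pilots are necessary and sufficient. A second path raises the worst-case requirement to $\Theta(\sqrt K)$.
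\item We show that \SC{} adapts to well-separated paths (Corollary~\ref{cor:sep}), and that the error probability can be made to decay exponentially once the budget exceeds the minimax order (Corollary~\ref{cor:exp}).
\end{itemize}

\section{Related Work}
The closest works treat one LOS path. In \cite{gher}, the direction is recovered from five noiseless pilots through ratios of sidelobe amplitudes, and an iterative scheme without a guarantee is proposed for the noisy case. An error bound for a five-beam estimator, in terms of the SNRs of the chosen beams, is given in \cite{twostage}. {\it HoloBeam} \cite{holobeam} uses the fact that the gain is unimodal in each parameter on a grid with a spacing of one beamwidth. It eliminates grid points in $\Theta(\log K)$ batches. None of these works gives a lower bound on the number of pilots or a multipath guarantee.

On the bandit side, fixed-budget guarantees for unimodal rewards were improved in \cite{fc2fb}, and asymptotically optimal regret for multimodal rewards on a tree was obtained in \cite{multimodal}. Bandit methods have been applied to multipath beam training in \cite{hba,gp}. These results do not determine how the necessary budget grows with the aperture. Logarithmic overheads are known for multi-armed beams \cite{agile}, and for search models in which one probe covers a whole region \cite{kaspi,chiu}. Such probes lie outside the two-parameter family studied here. We know of no earlier matching bounds for this family in the regime where the budget is smaller than the number of directions.

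Several ingredients come from elsewhere. The cancellation of the sine factor on a unit lattice and the ratio estimator are from \cite{gher,holobeam}. Our hard channels are spectra of classical cosine-power windows \cite{nuttall}. The condition $pq\le L$ and the Hankel rank argument behind it have exact algebraic counterparts in multivariate Prony theory \cite{sauer} and in the Feng--Rao bound \cite{fengrao}. We need a quantitative version that holds uniformly over path configurations with many scales. Fitting on a small sample and then collecting the violators follows Clarkson \cite{clarkson}, and the screening test is a form of sequential thresholding \cite{malloy}.

Sec.~\ref{sec:model} sets up the problem and Sec.~\ref{sec:geom} describes the geometry of the sidelobes. Sec.~\ref{sec:algo} presents the algorithms and Sec.~\ref{sec:analysis} their guarantees. Sec.~\ref{sec:concl} concludes, and all proofs are in Sec.~\ref{sec:app}.

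\section{Channel Model and Channel Estimation}\label{sec:model}
\subsection{Channel Model}
We use the far-field model of \cite{gher,holobeam} for each path. The HMT is a square with a side of $K$ wavelengths, where $K$ is an integer. It applies a linear phase profile with parameters $(\beta_1,\beta_2)\in[-1,1]^2$. We call $z=(x,y)=(K\beta_1,K\beta_2)$ a {\it beam}; it lies in $\Omega=[-K,K]^2$. After division by the noise amplitude, the received pilot has mean
\begin{equation}\label{eq:h}
h(x,y)=\sum_{l=1}^L g_l\,s(x-a_l)\,s(y-b_l),\qquad s(t)=\frac{\sin\pi t}{\pi t}.
\end{equation}
The gains $g_l\in\mathbb C$ and the scaled directions $(a_l,b_l)\in\Omega$ are unknown and arbitrary. Gains may vanish, so $L$ is only an upper bound on the number of paths. Let $z^*$ maximize $|h|$ on $\Omega$ and put $A_*=|h(z^*)|$.

\subsection{Channel Estimation}
A pilot received on beam $z$ gives the RSS
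\[
r(z)=|h(z)+\zeta|^2,\qquad \zeta\sim\mathcal{CN}(0,1),
\]
with independent noise across pilots. We call $\sqrt{r(z)}$ a {\it reading}. A policy with budget $n$ probes at most $n$ beams, adaptively and possibly at random, and then outputs $\hat z\in\Omega$. It {\it succeeds} if $|h(\hat z)|^2\ge(1-\epsilon)A_*^2$.

\textbf{Objective:} Find $n^*$, the least budget for which some policy succeeds with probability at least $1-\delta$ on every channel \eqref{eq:h} with $A_*^2\ge\rho$.

We fix $L$ and $\epsilon,\delta\in(0,1)$, and let $K$ grow with
\[
\rho=\kappa K^{2\gamma},\qquad \kappa>0,\quad 0<\gamma\le2 .
\]
In \cite{holobeam}, the peak power $G$ is proportional to the squared area of the surface. Fixed pilot power, distance and noise power therefore correspond to $\gamma=2$. Smaller $\gamma$ arises when the distance or the noise power grows with the aperture.

Throughout, $K$ is sufficiently large, $\log$ has base $2$, and $|S|$ is the area of a planar set $S$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $L,\gamma,\kappa,\epsilon,\delta$. Constants without a subscript may change from line to line.

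\section{Sidelobes of Multipath Channels}\label{sec:geom}
This section gives two properties that take the place of unimodality. The first bounds the sidelobes from above and the second from below.

\subsection{An Envelope for the Sidelobes}
\begin{defi}[Weight]
A weight of order $L$ is a function
\[
\omega(x,y)=\big(1+\operatorname{dist}(x,\mathcal X)\big)\big(1+\operatorname{dist}(y,\mathcal Y)\big),
\]
where $\mathcal X$ and $\mathcal Y$ are nonempty sets of at most $L$ integers in $[-K,K]$, called marks.
\end{defi}

\begin{lem}\label{lem:env}
For every channel \eqref{eq:h} there is a weight $\omega$ of order $L$ with $|h|\,\omega\le C_1A_*$ on $\Omega$. Moreover, $h$ is $C_1A_*$-Lipschitz on $\Omega$.
\end{lem}
\begin{proof} See Sec.~\ref{app:env}. \end{proof}
The bounds involve $A_*$ rather than $\sum_l|g_l|$, which can be arbitrarily larger.

\subsection{The Sidelobes that Survive Cancellation}
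A {\it type} is a pair $(p,q)$ of positive integers with $pq\le L$. A $p\times q$ cluster of paths can have sidelobes that decay like $|x|^{-p}|y|^{-q}$ (Sec.~\ref{app:lower}). The largest rectangle of sides at most $K$ on which these sidelobes reach the noise level has area of order $K^{\gamma\theta_{p,q}}$, where
\begin{equation}\label{eq:lp}
\theta_{p,q}=\max\big\{v_1+v_2:\ v\in[0,1/\gamma]^2,\ pv_1+qv_2\le1\big\}.
\end{equation}
For $p\le q$ this equals $1/p$, unless $p=1<\gamma$, in which case it equals $(1+(\gamma-1)/q)/\gamma$. With $k=\lfloor\sqrt L\rfloor$, the minimum over all types is
\begin{equation}\label{eq:theta}
\theta=\begin{cases}(1+(\gamma-1)/L)/\gamma&\text{if }L\le3\text{ and }\gamma>1,\\ 1/k&\text{otherwise.}\end{cases}
\end{equation}
Let $\chi=1$ if $L<k(k+1)$ and $(L,\gamma)\ne(1,2)$, and let $\chi=0$ otherwise. When $\chi=1$, the only minimizing type is $(k,k)$, and its maximizers in \eqref{eq:lp} form a segment of positive length. Also, $\theta\gamma<2$ unless $(L,\gamma)=(1,2)$.

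\begin{prop}\label{prop:chain}
Let $h\ne0$ be as in \eqref{eq:h}. There is a unit square $Q^*$ with a corner at $z^*$, and there are random rectangles $Q^*\subseteq Q_0\subseteq Q_1\subseteq\dots\subseteq\Omega$ and random points $Z_i\in Q_i$, indexed by the integers $0\le i\le\gamma\log K-C_2$, such that:
\begin{itemize}
\item[(a)] $|h(Z_i)|\ge c_2A_*2^{-i}$;
\item[(b)] $Z_i$ has a density bounded by $D_i:=C_2\,2^{-\theta i}(1+i)^{-\chi}$;
\item[(c)] $\Pr\big(\omega(Z_i)\ge c_2\max_{Q_i}\omega\ \big|\ Q_i\big)\ge1/2$ for every weight $\omega$ of order $2L$.
\end{itemize}
\end{prop}
\begin{proof} See Sec.~\ref{app:chain}. \end{proof}

Taking $i=\gamma\log K-O(1)$ in (a) and (b) shows that every channel with $A_*^2\ge\rho$ satisfies
\begin{equation}\label{eq:area}
\big|\{z\in\Omega:|h(z)|\ge1\}\big|\ge cK^{\theta\gamma}(\log K)^{\chi}.
\end{equation}
The clusters of Sec.~\ref{app:lower} attain this order. The nested rectangles connect the visible sidelobes to $z^*$. By (c), a weight that is small at most of the points $Z_i$ is also small near $z^*$.

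\section{Proposed Algorithm}\label{sec:algo}
\SC{} (ALGO~\ref{alg:main}) works in batches. In batch $j$ it samples beams from a region $\cR_j$, fits an envelope of the form in Lemma~\ref{lem:env}, and keeps the beams where that envelope is high. Each region is a union of boundedly many hyperbolic crosses, so it can follow several modes at once. The marks are chosen afresh in every batch. The algorithm does not use $\rho$.

\begin{algorithm}[h]
\caption{\SC}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $K$, $L$, $\delta$.
\STATE Set $n_0=\lfloor\delta n/32\rfloor$, $m=\lceil\log(n_0K)\rceil$, $W_j=(2K+1)^22^{-j}$, $M_j=\lceil n_0/(j+1)^2\rceil$ and $\cR_0=\Omega$.
\FOR{$j=0,1,\dots$ while $W_j\ge4$}
\STATE $\omega_{j+1}\leftarrow\text{\it Refit}(\cR_j,M_j)$.
\STATE $\cR_{j+1}\leftarrow\{z\in\Omega:\omega_{j+1}(z)\le W_{j+1}\}$.
\ENDFOR
\STATE \textbf{Output:} the confirmed beam with the highest score over all batches. If the $n$ pilots run out earlier, output any beam.
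\end{algorithmic}
\end{algorithm}

\subsection{The Baseline Algorithm: Refit}
A sampled beam is {\it confirmed} once it has been read $m$ times. Its {\it score} is then $\hat h(z)=\max\{0,\text{mean reading}-2\}$. For a set $S$ of confirmed beams, $\operatorname{Fit}(S)$ returns a weight $\omega$ of order $L$ that minimizes $\max_{z\in S}\hat h(z)\omega(z)$, together with the minimum value, which is $0$ for empty $S$. It can be computed by enumerating at most $(2K+1)^{2L}$ weights.

Confirming every beam would waste a factor $\log K$. {\it Refit} (ALGO~\ref{alg:refit}) therefore learns a rough envelope from a small survey, and spends repeated pilots only on beams that appear to exceed it.

\begin{algorithm}[h]
\caption{{\it Refit}$(\cR,M)$}\label{alg:refit}
\begin{algorithmic}[1]
\STATE \textbf{Survey:} Draw $m^3$ independent uniform beams from $\cR$ and confirm them. Apply Fit to them to get $(\omega',A')$.
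\STATE \textbf{Screening:} Draw $M$ independent uniform beams from $\cR$. Read each such beam $z$ until it is confirmed or its running mean falls below $A'/\omega'(z)+6$.
\STATE Apply Fit to the beams confirmed in line 2 to get $(\omega'',A'')$.
\STATE \textbf{Output:} the weight of order $2L$ that has the marks of both $\omega'$ and $\omega''$.
\end{algorithmic}
\end{algorithm}

\subsection{One Path at $\gamma=2$: Zoom}
When $(L,\gamma)=(1,2)$, even $\log K$ batches are too many. Here we iterate the ratio estimator of \cite{gher} on shrinking intervals. Each step raises the SNR of the next, so the intervals can shrink doubly exponentially.

{\it Zoom} draws $\xi,y_0$ uniformly from $[0,1]$ and sets $\hat a_0=0$ and $\ell_j=\max\{4,K2^{1-(3/2)^j}\}$. While $\ell_j>4$, it takes the two extreme points $x_-<x_+$ of $\xi+\Z$ in $[\hat a_j-\ell_j,\hat a_j+\ell_j]\cap[-K,K]$. It measures the mean RSS $\bar r_\pm$ of a constant number $m_0$ of pilots at $(x_\pm,y_0)$ and sets
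\begin{equation}\label{eq:ratio}
\hat u_\pm=\sqrt{\max\{0,\bar r_\pm-1\}},\qquad \hat a_{j+1}=x_-+(x_+-x_-)\frac{\hat u_+}{\hat u_++\hat u_-},
\end{equation}
with $0/0=0$. It estimates the second coordinate in the same way. Finally, it reads once each point of a grid of small fixed mesh in the part of $\Omega$ covered by the $8\times8$ square centred at the estimate, and outputs the strongest.

\section{Analysis}\label{sec:analysis}
With $\theta$ and $\chi$ as in Sec.~\ref{sec:geom}, define
\[
N_L=\begin{cases}\log\log K&\text{if }(L,\gamma)=(1,2),\\ K^{2-\theta\gamma}(\log K)^{-\chi}&\text{otherwise.}\end{cases}
\]

\begin{thm}\label{thm:main}
For every $L\ge1$, $\gamma\in(0,2]$, $\kappa>0$ and $\epsilon,\delta\in(0,1)$, we have $n^*\asymp N_L$. More precisely:
\begin{itemize}
\item[(i)] If $(L,\gamma)\ne(1,2)$ and $n\ge CN_L$, then \SC{} succeeds with probability at least $1-\delta$ on every channel with $A_*^2\ge\rho$.
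\item[(ii)] If $(L,\gamma)=(1,2)$, then Zoom has the same guarantee with $C\log\log K$ pilots.
\item[(iii)] Every policy with this guarantee needs $cN_L$ pilots, even if it observes the complex sample $h(z)+\zeta$.
\end{itemize}
\end{thm}
\begin{proof} See Secs.~\ref{app:upper}--\ref{app:lower}. \end{proof}

For $\gamma=2$ the theorem gives the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccccc}
$L$&1&2&3&4--5&6--8&9--11&12--15\\\hline
$n^*$&$\log\log K$&$K^{1/2}$&$K^{2/3}$&$K/\log K$&$K$&$K^{4/3}/\log K$&$K^{4/3}$
\end{tabular}
\end{center}
Thus an overhead independent of the aperture is impossible in noise, although one path comes very close. For every fixed $L$, the optimal overhead is polynomially smaller than the $K^2$ pilots of a sweep.

For comparison, the leading term of the error bound in \cite[Thm.~1]{holobeam} has exponent $n\Delta^2/(1296\sigma^4(1+3G/\sigma^2)^4)$. Here $\sigma^2$ is the noise power and $\Delta$ is the smallest gap in mean RSS between neighbouring grid points. Far from the main lobe that gap is $O(G/K^3)$, so the bound is informative only when $n\ge cK^6$.

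The worst channels contain clusters of paths. Paths that are far from the best beam in both coordinates do not affect the exponent.

\begin{cor}\label{cor:sep}
Fix $\eta>0$ and $1\le L_0\le L$. Suppose that $A_*^2\ge\rho$ and that at most $L_0$ paths satisfy $\min\{|a_l-x^*|,|b_l-y^*|\}\le\eta K$, where $z^*=(x^*,y^*)$. Then \SC, without knowing $L_0$ or $\eta$, succeeds with probability at least $1-\delta$ once $n\ge C_\eta N_{L_0}$. For $(L_0,\gamma)=(1,2)$, replace $N_{L_0}$ by $\log^9K$.
\end{cor}

\begin{cor}\label{cor:exp}
For every budget $n$ there is a policy that fails with probability at most $C\exp(-cn/N_L)$ on every channel with $A_*^2\ge\rho$.
\end{cor}
\begin{proof} See Sec.~\ref{app:cor} for both corollaries. \end{proof}

\section{Conclusion and future work}\label{sec:concl}
We determined the order of the pilot complexity of two-parameter HMT beamforming for every fixed number of paths. Apart from the doubly logarithmic LOS case, it is the reciprocal of the smallest fraction of directions from which the channel is visible above the noise. Observing the phase does not change this order.

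Our results are asymptotic, and we have not optimized the dependence of the constants on $L$. The Fit step takes time polynomial in $K$ only for fixed $L$, and a faster version would be useful. The regime $\gamma>2$, where the SNR grows faster than the aperture gain, is not settled here. Neither are near-field channels or nonlinear phase profiles.

\section{Appendix}\label{sec:app}
\subsection{Proof of Lemma \ref{lem:env}}\label{app:env}
Consider first $f(x)=\sum_lg_ls(x-a_l)$ with $a_l\in[-K,K]$, and let $M=\max_{[-K,K]}|f|$. Fix a real $x$ with $x-a_l\notin\Z$ for all $l$, and put $d=\min_l|x-a_l|$. On the lattice $x+\Z$ the sine factors change only by a common sign. Hence $|f|=|R|$ there, where $R(t)=P(t)/\prod_l(t-a_l)$ and $\deg P<L$.

Choose distinct points $x_l\in(x+\Z)\cap[-K,K]$ with $|x_l-a_l|\le L$. Lagrange interpolation of $P$ gives
\[
R(x)=\sum_lR(x_l)\,\frac{x_l-a_l}{x-a_l}\prod_{l'\ne l}\frac{x_l-a_{l'}}{x_l-x_{l'}}\cdot\frac{x-x_{l'}}{x-a_{l'}}.
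\]
The three fractions are bounded in modulus by $L/d$, $1+L$ and $1+L/d$. Therefore
\begin{equation}\label{eq:1d}
|f(x)|\le CMd^{-1}(1+1/d)^{L-1},
\end{equation}
and by continuity this holds whenever $d>0$.

The function $f$ is bounded and of exponential type $\pi$, so Bernstein's inequality gives $|f'|\le\pi\sup_{\mathbb R}|f|$. Thus $|f|\ge\frac12\sup_{\mathbb R}|f|$ on an interval of length $1/\pi$. This interval contains a point with $d\ge c$, so \eqref{eq:1d} yields $\sup_{\mathbb R}|f|\le CM$. It follows that $|f'|\le CM$ and $|f(x)|\le CM/(1+d)$ everywhere.

Apply this to $h(x',\cdot)$ for each $x'\in[-K,K]$. We get $\max_{x'}|h(x',y)|\le CA_*/(1+\min_l|y-b_l|)$. Now apply it to $h(\cdot,y)$, and take as marks the integers nearest to the $a_l$ and $b_l$. This proves the envelope bound. The derivative bound in each variable proves the Lipschitz bound. \qed

\subsection{Proof of Proposition \ref{prop:chain}}\label{app:chain}
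Translate and reflect the coordinates so that $z^*=0$ and $[0,K]^2\subseteq\Omega$, and let $Q^*=[0,1]^2$. The idea is that at most scales $h$ decays like a single monomial of some type. The type can change with the scale, so we grow a rectangle in whichever direction suits the current type.

\textbf{Step 1: A rational function.} By the Lipschitz bound, there is a set $U\subseteq[0,1)^2$ with $|U|\ge c$ whose points $(\xi,\eta)$ satisfy
\[
|h(\xi,\eta)|\ge A_*/2,\qquad |\xi-a_l|,\,|\eta-b_l|\ge c,\qquad \xi-a_l,\ \eta-b_l\notin\Z\quad\text{for all }l.
\]
Draw $(\xi,\eta)$ uniformly from $U$. On the lattice $(\xi,\eta)+\Z^2$ we have $|h|=|R|$, where
\[
R(x,y)=\sum_l\frac{w_l}{(x-a_l)(y-b_l)}=\frac{P(x,y)}{\prod_l(x-a_l)(y-b_l)},\qquad P=\sum_{0\le\mu,\nu<L}P_{\mu\nu}x^\mu y^\nu,
\]
and $w_l=\pi^{-2}g_l\sin\pi(\xi-a_l)\sin\pi(\eta-b_l)$. With $\log0=-\infty$, define
\begin{equation}\label{eq:Phi}
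\Phi(t,u)=\max_{\mu,\nu}\big(\log|P_{\mu\nu}|+\mu t+\nu u\big)-\sum_l\max\{t,\log|a_l|\}-\sum_l\max\{u,\log|b_l|\}.
\end{equation}
This function is $L$-Lipschitz in each variable. We have $|P(\xi,\eta)|\le L^2\max|P_{\mu\nu}|$ and $|\xi-a_l|\ge c\max\{1,|a_l|\}$, and likewise for $\eta$. Hence
\begin{equation}\label{eq:start}
\Phi(0,0)\ge\log A_*-C.
\end{equation}

\textbf{Step 2: The local decay has a type.} Call $t=\log|a_l|$ and $u=\log|b_l|$ the {\it pole lines}. A {\it tie line} is a line on which two finite terms of the first maximum in \eqref{eq:Phi} agree. There are at most $2L+L^4$ lines in all. A point is {\it deep} if it is at distance at least $T$ from all of them, where $T=T(L)$ is a large constant.

At a deep point $(t,u)$, put $X=2^t$ and $Y=2^u$, and let $(\mu_0,\nu_0)$ attain the first maximum in \eqref{eq:Phi}. The gradient of $\Phi$ is $-(p,q)$, where
\[
p=\#\{l:|a_l|<X\}-\mu_0\le L,\qquad q=\#\{l:|b_l|<Y\}-\nu_0\le L.
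\]
We claim that $(\max\{p,1\},\max\{q,1\})$ is a type, which we call the type of the point. Only the case $p,q\ge1$ needs proof.

On the complex torus $|x|=X$, $|y|=Y$, the leading monomial of $P$ exceeds every other one by a factor of at least $2^T$. Each factor $x-a_l$ equals $x$ or $-a_l$ up to a relative error $2^{-T}$, and likewise for $y-b_l$. So, uniformly on the torus,
\[
R(x,y)=\Lambda\,(x/X)^{-p}(y/Y)^{-q}\big(1+O(2^{-T})\big)
\]
for some $\Lambda\ne0$. For $\mu,\nu\ge0$, integrate $(2\pi\mathrm i)^{-2}R(x,y)(x/X)^\mu(y/Y)^\nu\,dx\,dy$ over the torus. Cauchy's formula gives
\[
H_{\mu,\nu}:=\sum_{l:\,|a_l|<X,\,|b_l|<Y}w_l\Big(\frac{a_l}X\Big)^{\mu}\Big(\frac{b_l}Y\Big)^{\nu}
=\Lambda XY\Big(\mathbf 1\{(\mu,\nu)=(p-1,q-1)\}+O(2^{-T})\Big).
\]
Form the $pq\times pq$ matrix with entries $H_{\mu+\mu',\nu+\nu'}$, whose rows $(\mu,\nu)$ and columns $(\mu',\nu')$ range over $\{0,\dots,p-1\}\times\{0,\dots,q-1\}$. After division by $\Lambda XY$, it differs entrywise by $O(2^{-T})$ from a permutation matrix. Its size is at most $L^2$, so it is invertible for large $T$. By the definition of $H_{\mu,\nu}$, it is also a sum of at most $L$ matrices of rank one. Hence $pq\le L$.

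\textbf{Step 3: A walk through the scales.} For each type $\tau$ fix a maximizer $v^\tau$ of \eqref{eq:lp}. If $\chi=1$, draw $v^{(k,k)}$ uniformly from its segment of maximizers, independently of $(\xi,\eta)$.

A strip of width $2T$ contains $O(TJ)$ points of a $J\times J$ unit grid. So from any point we can reach a deep point by adding a bounded vector with nonnegative integer entries. Call this a {\it jump}, and always use the lexicographically first such vector. The walk starts at $(0,0)$ with a jump. From a deep point of type $\tau$, it {\it moves} with velocity $v^\tau$ until it meets a pole line, and then jumps again. Jumps take no time. Both coordinates are nondecreasing, so each pole line ends at most one move, and there are at most $2L+1$ jumps.

During a move, the two sums in \eqref{eq:Phi} are affine. The first maximum is at least the term that attained it at the start of the move. Since $v^\tau\ge0$ and $\tau\cdot v^\tau\le1$, the drop of $\Phi$ since the start of the move is at most the elapsed time.

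Let $(t_i,u_i)$ be the total displacement due to moves up to time $i$. Then $t_i+u_i\ge\theta i$ and $0\le t_i,u_i\le i/\gamma$. Let $X^\circ$ be the least power of two that is at least $64L$, and put
\[
X_i=X^\circ2^{\lceil t_i\rceil},\qquad Y_i=X^\circ2^{\lceil u_i\rceil},\qquad Q_i=[0,X_i]\times[0,Y_i].
\]
These rectangles are nested, and they lie in $\Omega$ for $i\le\gamma\log K-C_2$. The jumps have bounded total length, so \eqref{eq:start} and the Lipschitz property of $\Phi$ give
\begin{equation}\label{eq:walk}
\Phi(\log X_i,\log Y_i)\ge\log A_*-i-C.
\end{equation}

\textbf{Step 4: Proof of (a).} Write $X=X_i$ and $Y=Y_i$. The {\it shell} $[X/2,X)\times[Y/2,Y)$ contains $XY/4$ lattice points.

Suppose that a polynomial $f=\sum_{\mu<L}f_\mu x^\mu$ satisfies $|f|\le\Lambda'$ on a quarter of the $X/2$ lattice abscissae of the shell. Among these we can choose $L$ with mutual distances at least $X/(16L)$, and Lagrange interpolation gives $\max_\mu|f_\mu|X^\mu\le C\Lambda'$. Thus $|f|\ge c\max_\mu|f_\mu|X^\mu$ on at least three quarters of the abscissae.

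Apply this first to $\sum_\mu P_{\mu\nu}x^\mu$, where $\nu$ belongs to a pair maximizing $|P_{\mu\nu}|X^\mu Y^\nu$. Then apply it to $P(x,\cdot)$ for each good abscissa $x$. We obtain $|P|\ge c\max|P_{\mu\nu}|X^\mu Y^\nu$ on at least $9/16$ of the lattice points of the shell. Let $Z_i$ be uniform on the lattice points of the shell where this inequality holds. On the shell, $|x-a_l|\le2\max\{X,|a_l|\}$, and likewise for $y$. Together with \eqref{eq:walk}, this proves (a).

\textbf{Step 5: Proof of (b).} Condition on $(\xi,\eta)$. Shells with different dyadic sides are disjoint. So a possible value $z$ of $Z_i$ determines the sides $(X,Y)$, and $XY=2^{\theta i+\Gamma}$ with $\Gamma\ge0$. The probability of $Z_i=z$ is at most
\begin{equation}\label{eq:mass}
8\cdot2^{-\theta i-\Gamma}\Pr\big((X_i,Y_i)=(X,Y)\big).
\end{equation}
If $\chi=1$, let $t'$ be the time spent in $[0,i]$ on types other than $(k,k)$. These types have $\theta_\tau\ge\theta+c$, so $t_i+u_i\ge\theta i+ct'$. Also $|t_i-iv_1^{(k,k)}|\le t'/\gamma$. The event in \eqref{eq:mass} therefore forces $t'\le C\Gamma$ and $|iv_1^{(k,k)}-\log X|\le C(1+\Gamma)$. Its probability is at most $C(1+\Gamma)/(1+i)$.

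For either value of $\chi$, the quantity \eqref{eq:mass} is thus at most $C2^{-\theta i}(1+i)^{-\chi}$. The fractional part of $Z_i$ is $(\xi,\eta)$, which has density at most $1/|U|\le C$. This proves (b).

\textbf{Step 6: Proof of (c).} Condition on $(\xi,\eta)$ and the walk. At most $2L(X/(64L)+1)\le X/16$ abscissae of the shell lie within $X/(128L)$ of a mark. This is at most one eighth of them, and the same holds for the ordinates. Since $Z_i$ is uniform on at least half of the lattice points of the shell, it avoids both exceptional sets with probability at least $1/2$. In that case each factor of $\omega$, anywhere on $Q_i$, is at most $1+128L$ times its value at $Z_i$. \qed

\subsection{Proof of Theorem \ref{thm:main}(i)}\label{app:upper}
We analyse the algorithm without the cap on pilots, and show that the cap is rarely reached. There are $O(\log K)$ batches and $n_0\ge\log^9K$, so the surveys use at most $n_0$ pilots in total.

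\textbf{Step 1: Noise.} Attach $m$ noise variables to each sampled beam, whether or not all are used. A reading differs from $|h(z)|$ by at most $|\zeta|$. The Chernoff bound for exponential variables gives
\begin{equation}\label{eq:chern}
\Pr\Big(\frac1t\sum_{t'\le t}|\zeta_{t'}|\ge2\Big)\le\Pr\Big(\frac1t\sum_{t'\le t}|\zeta_{t'}|^2\ge4\Big)\le(4e^{-3})^t\le5^{-t}.
\end{equation}
Call a beam {\it quiet} if the first average is below $2$ for all $t\le m$. This has probability at least $3/4$ and is independent of the beam's position.

Let $\cE$ be the event that the average is below $2$ at $t=m$ for all sampled beams. There are $O(n_0)$ of them, so $\Pr(\cE)=1-o(1)$. On $\cE$, all scores satisfy $|h|-4\le\hat h\le|h|$, and Lemma~\ref{lem:env} gives $A',A''\le C_1A_*$ in every batch.

A quiet screened beam that is dropped has $|h|\le A'/\omega'+8$. One that is confirmed has $|h|\le A''/\omega''+4$. Since $\omega_{j+1}\le\min\{\omega',\omega''\}$, on $\cE$ every quiet beam $z$ screened in batch $j$ satisfies
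\begin{equation}\label{eq:consistent}
|h(z)|\ge16\quad\Longrightarrow\quad|h(z)|\,\omega_{j+1}(z)\le2C_1A_*.
\end{equation}

\textbf{Step 2: The number of pilots.} Fix a batch with region $\cR$. For each weight $\omega$ of order $L$, let $q_\omega$ be a $(1-1/m)$-quantile of $(|h|-4)\omega$ under the uniform law on $\cR$. Except with probability $(2K+1)^{2L}e^{-m^2}+m^35^{-m}\le1/m$, every $\omega$ has a surveyed beam with $(|h|-4)\omega\ge q_\omega$, and all surveyed scores are at least $|h|-4$. In that case $A'\ge q_{\omega'}$, so $|h|>A'/\omega'+4$ on at most a fraction $1/m$ of $\cR$.

A screened beam therefore has $|h|>A'/\omega'+4$ with probability at most $2/m$, and it then costs at most $m$ pilots. Otherwise, by \eqref{eq:chern}, its expected cost is at most $\sum_{t\ge0}5^{-t}=5/4$. The expected total is at most $n_0+4\sum_jM_j\le8n_0$. By Markov's inequality, the budget $n$ is exceeded with probability at most $\delta/4$.

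\textbf{Step 3: The levels.} Draw the rectangles and points of Proposition~\ref{prop:chain} independently of the run. Put $i_j=\lfloor\frac\gamma2\log W_j\rfloor-B$, where $B$ is a large integer constant, and let $j^*$ be the last index with $i_j\ge0$. For $j\le j^*$ we have $2^{i_j}\le2^{-B}\min\{W_j,(3K)^\gamma\}$. We can thus choose $B$ so that $4\le W_{j^*}\le C$ and, for all $j\le j^*$,
\begin{equation}\label{eq:B}
i_j\le\gamma\log K-C_2,\qquad c_2A_*2^{-i_j}\ge16,\qquad 2C_12^{i_j}/c_2\le c_2W_{j+1}.
\end{equation}
The region $\cR_j$ is covered by $16L^2$ congruent copies of $\{(u,v)\in[1,2K+1]^2:uv\le W_j\}$. Hence $|\cR_j|\le C(j+1)W_j$.

Let $\delta_j=\delta/(40(j+1)^2)$. We have $2^{i_j}\asymp W_j^{\gamma/2}$ and $(1+i_j)(1+j)\ge i_j+j\ge c\log K$. Therefore
\begin{equation}\label{eq:need}
(j+1)^2\delta_j^{-3}|\cR_j|D_{i_j}\le C(j+1)^{9+\chi}\,2^{-j(1-\theta\gamma/2)}\,K^{2-\theta\gamma}(\log K)^{-\chi}.
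\end{equation}
As $\theta\gamma<2$, the right side is $O(N_L)$ uniformly in $j$. So for any prescribed constant $C_3$, a budget $n\ge CN_L$ ensures
\begin{equation}\label{eq:enough}
M_j\ge C_3\,\delta_j^{-3}|\cR_j|D_{i_j}\qquad\text{for all }j\le j^*.
\end{equation}

\textbf{Step 4: The optimum is not eliminated.} Let $E_j$ be the event $Q_{i_j}\subseteq\cR_j$. The event $E_0$ is certain. Fix $j<j^*$, write $i=i_j$, and let $\Pi$ be the law of $Z_i$ and $f$ its density. Put
\[
S_j=\cR_j\cap\{\omega_{j+1}>c_2W_{j+1}\}.
\]
On $E_j\setminus E_{j+1}$ we have $Q_i\subseteq\cR_j$ and, by nesting, $\max_{Q_i}\omega_{j+1}>W_{j+1}$. Given the run and $Q_i$, these two conditions and Proposition~\ref{prop:chain}(c) put $Z_i$ in $S_j$ with probability at least $1/2$. Thus
\begin{equation}\label{eq:loss}
\Pr\big(\cE\cap(E_j\setminus E_{j+1})\big)\le2\,\E\big[\mathbf 1_{\cE}\,\Pi(S_j)\big].
\end{equation}

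To bound $\Pi(S_j)$ we use the $\varepsilon$-net theorem \cite{blumer} in the following form. For a family of sets of VC dimension $d$, any number of independent samples that is at least $C_d\varepsilon^{-2}$ meets, with probability at least $1-\varepsilon$, every member of measure greater than $\varepsilon$. The sets $\{\omega>c_2W_{j+1}\}$, for $\omega$ of order $2L$, are defined by a fixed Boolean formula in quadratic inequalities with $4L$ real parameters. By \cite{gj}, their VC dimension is bounded in terms of $L$.

Condition on the batches before $j$. If $\Pi(\cR_j)\le\delta_j$, then $\Pi(S_j)\le\delta_j$. Otherwise, for the purpose of analysis, {\it retain} a screened beam $z$ if it is quiet and an independent coin of bias $f(z)/D_i$ shows heads. Given their number, the retained beams are independent with law $\Pi(\cdot\mid\cR_j)$. By \eqref{eq:enough}, their number is binomial with mean at least
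\[
\frac34\cdot\frac{M_j\,\Pi(\cR_j)}{|\cR_j|D_i}\ge\frac34C_3\delta_j^{-2}.
\]
For large $C_3$, Chebyshev's inequality and the net theorem show that, except with probability $2\delta_j$, they meet every set of the family whose conditional measure exceeds $\delta_j$.

Retained beams almost surely satisfy the bound in Proposition~\ref{prop:chain}(a). By \eqref{eq:consistent} and \eqref{eq:B}, on $\cE$ none of them lies in $S_j$. Hence $\E[\mathbf 1_\cE\Pi(S_j)]\le3\delta_j$. Summing \eqref{eq:loss} over $j$ gives $\Pr(\cE\setminus E_{j^*})\le6\sum_j\delta_j\le\delta/4$.

\textbf{Step 5: The output.} The event $E_{j^*}$ implies $Q^*\subseteq\cR_{j^*}$, which is decided before batch $j^*$. By Lemma~\ref{lem:env}, $|h|\ge(1-\epsilon/4)A_*$ on a subset of $Q^*$ of area at least $c$. Since $|\cR_{j^*}|\le C\log K$, one of the $m^3$ surveyed beams falls in that subset with probability $1-o(1)$. On $\cE$ the output then satisfies
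\[
|h(\hat z)|\ge\hat h(\hat z)\ge(1-\epsilon/4)A_*-4\ge(1-\epsilon/2)A_*,
\]
and the policy succeeds. The total failure probability is at most $\delta/2+o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}
Let $(a,b)$ be the direction of the path. For $x\in\xi+\Z$ we have $|h(x,y_0)|=V/|x-a|$, where $V=A_*|\sin\pi(\xi-a)|\,|s(y_0-b)|/\pi$. Since $A_*\ge\sqrt\kappa K^2$, we have $V\ge c_3K$ with probability at least $1-\delta/8$. Assume this, and put
\[
\eta_j=\frac{c_3K\ell_{j+1}}{8\ell_j^2}\ge\frac{c_3}{16}\,2^{(3/2)^j/2}\qquad\text{for }\ell_j>4.
\]
At a beam of amplitude $u$, the RSS has mean $u^2+1$ and variance $2u^2+1$. The event $|\hat u-u|>\eta$ implies $|\bar r-1-u^2|>\eta\max\{\eta,u\}$. By Chebyshev's inequality, it has probability at most $(2\eta^{-2}+\eta^{-4})/m_0$. These bounds are summable along $\eta_j$. So for a large constant $m_0$, with probability at least $1-\delta/8$, we have $|\hat u_\pm-u_\pm|\le\eta_j$ in every step $j$, where $u_\pm=V/|x_\pm-a|$.

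On this event we show by induction that $|\hat a_j-a|\le\ell_j$. It holds for $j=0$ because $\ell_0=K$. If it holds for $j$, then $a$ is within distance $1$ of $[x_-,x_+]$. With exact amplitudes, \eqref{eq:ratio} returns $a$ when $a\in[x_-,x_+]$, and a point within distance $2$ of $a$ otherwise. Moreover, $u_++u_-\ge c_3K/\ell_j\ge8\eta_j$, so
\[
\Big|\frac{\hat u_+}{\hat u_++\hat u_-}-\frac{u_+}{u_++u_-}\Big|\le\frac{\eta_j}{u_++u_--2\eta_j}\le\frac{2\eta_j\ell_j}{c_3K}=\frac{\ell_{j+1}}{4\ell_j}.
\]
As $x_+-x_-\le2\ell_j$, we get $|\hat a_{j+1}-a|\le2+\ell_{j+1}/2\le\ell_{j+1}$.

After $O(\log\log K)$ steps, $\ell_j=4$. Both coordinates are then known to within $4$ with probability at least $1-\delta/2$. A fine enough fixed grid contains a beam with $|h|\ge(1-\epsilon/4)A_*$. The grid has $O(1)$ points and $A_*\to\infty$, so its strongest reading gives a successful output with probability $1-o(1)$. \qed

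\subsection{Proof of Theorem \ref{thm:main}(iii)}\label{app:lower}
The policy may observe $h(z)+\zeta$. Information is measured in nats. In both cases below, $w=(a,b)$ is uniform on $[-K/2,K/2]^2$, and $z_t$ is the $t$-th probed beam.

\textbf{Case 1: $(L,\gamma)\ne(1,2)$.} By partial fractions,
\[
f_p(x):=\sum_{i=0}^{p-1}\binom{p-1}{i}s(x-i)=\frac{(-1)^{p-1}(p-1)!\,\sin\pi x}{\pi\,x(x-1)\cdots(x-p+1)}.
\]
Thus $f_p(0)=1$ and $|f_p(x)|\le C(1+|x|)^{-p}$. For a type $(p,q)$, the channel $h_w(x,y)=\sqrt\rho\,f_p(x-a)f_q(y-b)$ has at most $L$ paths and $A_*^2\ge\rho$. Since $\int_{\mathbb R}\min\{1,V^2|x|^{-2p}\}\,dx\le4V^{1/p}$ for all $V>0$,
\begin{equation}\label{eq:I}
I:=\int_{[-2K,2K]^2}\min\{1,\rho f_p(x)^2f_q(y)^2\}\,dx\,dy\le CK^{\gamma/p}\int_0^{2K}(1+y)^{-q/p}\,dy.
\end{equation}
Take $(p,q)=(k,k)$ if $\chi=1$, take $(L,1)$ if $L\in\{2,3\}$ and $\gamma>1$, and take $(k,k+1)$ otherwise. In each case $I\le CK^{\theta\gamma}(\log K)^\chi$. This also shows that \eqref{eq:area} is sharp.

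Let $E_w$ be the event that a probed beam or the output lies in $\{|h_w|>1\}$. Success implies $E_w$, because $(1-\epsilon)\rho>1$. Let $\mathbb P_w$, $\tilde{\mathbb P}_w$ and $\mathbb P_0$ be the laws of the run under the mean functions $h_w$, $\tilde h_w=h_w\mathbf 1\{|h_w|\le1\}$ and $0$. The first two runs can be coupled to agree until $E_w$ occurs, so $\mathbb P_w(E_w)=\tilde{\mathbb P}_w(E_w)$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\tilde{\mathbb P}_w)=\E_0\sum_t|\tilde h_w(z_t)|^2$. By Pinsker's inequality,
\[
1-\delta\le\mathbb P_0(E_w)+\Big(\frac12\,\E_0\sum_{t}|\tilde h_w(z_t)|^2\Big)^{1/2}.
\]
The law $\mathbb P_0$ does not depend on $w$. Averaging over $w$ therefore gives $1-\delta\le u+\sqrt{u/2}$ with $u=(n+1)I/K^2$. Hence $n\ge cN_L$.

\textbf{Case 2: $(L,\gamma)=(1,2)$.} Take $h_w$ with $p=q=1$. Let $I_t$ be the mutual information between $w$ and the first $t$ observations together with the policy's randomness. Then $I_0=0$. Bound the conditional differential entropy of the next observation $O$ by its cross-entropy with the density $\pi^{-1}(1+|o|^2)^{-2}$ on $\mathbb C$. The noise has entropy $\ln(\pi e)$, so Jensen's inequality gives
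\[
I_{t+1}-I_t\le2\,\E\ln(1+|O|^2)\le2\,\E\ln\big(2+|h_w(z_{t+1})|^2\big).
\]
For each fixed $z\in\Omega$ we have $\E_w|h_w(z)|^{1/2}\le\rho^{1/4}(CK^{-1/2})^2\le C$. Apply the Donsker--Varadhan inequality $\E_{\mathbb P}\phi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\E_{\mathbb Q}e^\phi$, with $\mathbb P$ the joint law of $(w,z_{t+1})$ and $\mathbb Q$ the product of its marginals. It gives
\[
\tfrac14\,\E\ln\big(2+|h_w(z_{t+1})|^2\big)\le I_t+C.
\]
Thus $I_{t+1}\le9I_t+C$, and $I_n\le C9^n$. A fixed output is successful only for $w$ in a set of area $O(1)$. Fano's inequality then gives $(1-\delta)\ln(K^2/C)\le I_n+\ln2$, so $n\ge c\log\log K$. \qed

\subsection{Proofs of Corollaries \ref{cor:sep} and \ref{cor:exp}}\label{app:cor}
For Corollary~\ref{cor:sep}, increase $C_2$, depending on $\eta$, so that the walk in Sec.~\ref{app:chain} stays in $\{2^t,2^u<\eta K\}$. Only the $L_0$ exceptional paths then enter the counts and the matrix in Step 2. All types that occur have $pq\le L_0$, so Proposition~\ref{prop:chain} holds with the values of $\theta$ and $\chi$ for $L_0$. Sec.~\ref{app:upper} applies unchanged. If $(L_0,\gamma)=(1,2)$, then $\theta=1$ and $\chi=0$, and the right side of \eqref{eq:need} is $O(\log^9K)$.

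For Corollary~\ref{cor:exp}, let $n_1\asymp N_L$ be a budget that suffices for tolerance $\epsilon/2$ and failure probability $1/2$, and put $J=\lfloor n/(2n_1)\rfloor$. We may assume $J\ge1$. As in \eqref{eq:chern}, the mean of $t$ readings is within $\epsilon\sqrt\rho/8$ of $|h|$ except with probability $e^{-c\rho t}$. Suppose that a list contains a beam that meets tolerance $\epsilon/2$, and that all its means are this accurate. Then the beam with the largest mean meets tolerance $\epsilon$, because $\sqrt{1-\epsilon/2}-\epsilon/4\ge\sqrt{1-\epsilon}$.

If $J\le\rho n_1$, run the policy $J$ times independently and read each output $n_1$ times. The failure probability is at most $2^{-J}+Je^{-cJ}$. Otherwise $J>\rho n_1\ge K^2$. In that case spread the budget evenly over a grid of $CK^2$ beams, which is fine enough by Lemma~\ref{lem:env}. The failure probability is at most $CK^2e^{-c\rho n/K^2}\le CJe^{-cJ}$. Both bounds are at most $Ce^{-cn/N_L}$. \qed

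\end{document}
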